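# On the universality of the {0, 1/2}-closure and its refinements for set packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford, Pokutta and Schulz proved that membership in the {0, 1/2}-closure is coNP-complete for clique relaxations of set-packing problems. We determine which polytopes these closures can represent. Given three nested polytopes in the unit cube whose inequalities are listed by Boolean circuits, we construct in polynomial time a graph of maximum degree three with the following property. On one face of its clique relaxation, the {0, 1/2}-closure, the Gomory–Chvátal closure and the split closure are the images of the three polytopes under a single injective affine map. The mod-$q$ closures for a fixed divisibility chain of even moduli can be prescribed at the same time. As a consequence, deciding whether any two of these closures coincide is $\Pi_2^p$-hard for set-partitioning systems.

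*Keywords:* Integer programming; {0, 1/2}-cuts; Gomory–Chvátal cuts; Split cuts; Set packing; Universality

## 1. Introduction

Let $Ax\le b$ be a system with integer data, and let $P\subseteq\mathbb R^n$ be its solution set. A *mod-$q$ cut* [5] is an inequality
$$(\lambda^{\mathsf T}A)x\le\lfloor\lambda^{\mathsf T}b\rfloor$$
in which $\lambda\ge0$ and both $q\lambda$ and $\lambda^{\mathsf T}A$ are integral. Adding all these cuts gives the *mod-$q$ closure* $P_{1/q}$. Multipliers smaller than 1 suffice, so $P_{1/2}$ is the {0, 1/2}-closure of Caprara and Fischetti [4]. The *Gomory–Chvátal closure* and the *split closure* [7] are
$$P'=\bigcap_{q\ge2}P_{1/q},\qquad P^{\rm sp}=\bigcap_{\pi\in\mathbb Z^n}\operatorname{conv}\{x\in P:\pi x\in\mathbb Z\}.$$
For even $q$ we have $P_{1/2}\supseteq P_{1/q}\supseteq P'\supseteq P^{\rm sp}$.

The *clique system* of a graph is $x\ge0$, $Ax\le\mathbf 1$, where the rows of $A$ are the incidence vectors of the maximal cliques. Letchford, Pokutta and Schulz [17] showed that membership in $P_{1/2}$ is strongly coNP-complete for clique systems. They also observed that the difficulty of this problem is unrelated to that of the underlying integer program. We ask how far both statements can be pushed.

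> Which polytopes occur as faces of the {0, 1/2}-closure of a small clique system? What does such a face determine about the corresponding faces of the stronger closures?

There are two evident restrictions. The closures are nested, and the valid inequalities of $P_{1/2}$ have short certificates. Our main result, Theorem 2.1, shows that any nested polytopes with such certificates occur together. They appear, up to one affine isomorphism, as the successive closures of a face of a clique system. The graph has maximum degree three, and its size is linear in the size of the circuits that list the inequalities. The face we use contains no integer point, and the constant in the size bound is very large.

We state the theorem in Section 2. Sections 3 and 4 supply its two ingredients, and Section 5 contains the proof and some consequences.

### 1.1. Related work

Separation is NP-hard for {0, 1/2}-cuts [4], Gomory–Chvátal cuts [10] and split cuts [6]. For polytopes in the unit cube, the corresponding results are in [17], [8] and [16]. Eisenbrand, Fiorini, Rohwedder and Wei [11] extended the hardness of optimizing over $P'$ to packing polytopes with general coefficients. Brugger and Schulz [3] showed that deciding $P_{1/2}=P'$ is strongly NP-hard. These results establish hardness without describing which polytopes arise as closures.

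Universality theorems are known for other objects. Every 0/1-polytope is affinely equivalent to a face of an asymmetric traveling salesman polytope [2], and every explicitly given rational polytope is a three-way transportation polytope [9]. Closest to our work, Maksimenko [18] and Fiorini, Massar, Patra and Tiwary [12] represent 0/1-polytopes with efficiently certifiable *vertices* as projections of faces of cut or correlation polytopes. We deal with certifiable *inequalities*, in the sense of Karp and Papadimitriou [14], and Lemma 3.1 is a polar form of their idea.

Two further ideas are borrowed. Parity systems on which stronger cuts add nothing to {0, 1/2}-cuts appear in [10, 6]. Structures that are locally, but not globally, colorable are a familiar source of lower bounds for relaxations (see, e.g., [1]).

## 2. Reduction to clique matrices

Consider a circuit of NAND gates, with at least one gate, input $\omega$, and output bits $\xi_{ij}(\omega)$ for $0\le i\le d$ and $0\le j\le L$. Put $a_i(\omega)=\sum_j2^j\xi_{ij}(\omega)-2^L$. We call the circuit a *description* of the polytope
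$$Q=\Big\{y\in[0,1]^d:\ a_0(\omega)+\sum_{i=1}^da_i(\omega)y_i\le0\ \text{ for all }\omega\Big\}.$$
Its *size* is the number of inputs, gates and outputs. The number of facets of $Q$ can be exponential in this size.

**Theorem 2.1.** *Fix integers $2=q_1<\dots<q_h$, each dividing the next. Given descriptions of total size $N$ of polytopes $Q_1\supseteq\dots\supseteq Q_{h+2}$ in $[0,1]^d$, one can construct in polynomial time a graph of maximum degree three with $O(N)$ vertices, and an injective rational affine map $\varphi$, with the following property. If $P$ is the clique system of the graph and $F=\{x\in P:Ax=\mathbf 1\}$, then*
$$F\cap P_{1/q_j}=\varphi(Q_j)\quad(1\le j\le h),\qquad F\cap P'=\varphi(Q_{h+1}),\qquad F\cap P^{\rm sp}=\varphi(Q_{h+2}).$$
*These sets are also the respective closures of the set-partitioning system $x\ge0$, $Ax=\mathbf 1$.*

We use the same letter for a system and its solution set, and count an equation as two inequalities. An affine function is *integral* if all its coefficients, including the constant, are integers. Let $\mathcal M(R)$ be the set of non-negative integer combinations of the constant 1 and the slack functions of a system $R$. The definition of the mod-$q$ closure can then be written as
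$$R_{1/q}=\{x:\ f(x)\ge0\text{ for every integral }f\text{ with }qf+q-1\in\mathcal M(R)\}.\tag{1}$$

Let $\operatorname{cl}$ denote a mod-$q$ closure with $q$ even, the Gomory–Chvátal closure, or the split closure. We need three elementary facts. Here and in Section 4, the Gomory–Chvátal case follows by intersecting over all even $q$.

**(F1)** *For systems on disjoint sets of variables, $\operatorname{cl}(R_1\times R_2)=\operatorname{cl}(R_1)\times\operatorname{cl}(R_2)$.*

For split closures, take products of convex combinations. In (1), write $qf+q-1=m_1+m_2$ with $m_i\in\mathcal M(R_i)$. Then $m_i=qf_i+\rho_i$ with $f_i$ integral and $0\le\rho_i<q$. Each $f_i\ge0$ is a cut for $R_i$. Moreover $\rho_1+\rho_2=q-1$, so $f=f_1+f_2$.

**(F2)** *If $F$ arises from $R$ by turning inequalities into equations, then $\operatorname{cl}(F)=F\cap\operatorname{cl}(R)$.*

For split closures this holds because $F$ is a face. In (1), suppose $qf+q-1=m-m'$, where $m,m'\in\mathcal M(R)$ and $m'$ vanishes on $F$. Then $f+m'\ge0$ is a cut for $R$ that agrees with $f\ge0$ on $F$.

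**(F3)** *Let $\tilde R$ have the variables of $R$ and some new ones. Suppose that integer combinations of its equations express the new variables as integral affine functions of the old ones, and that substitution turns $\mathcal M(\tilde R)$ into $\mathcal M(R)$. Then this substitution identifies $\operatorname{cl}(R)$ with $\operatorname{cl}(\tilde R)$.*

This is immediate from (1) and the definition of the split closure.

Write $x(I)=\sum_{i\in I}x_i$. A *unit system* consists of $x\ge0$ and constraints of the forms
$$x(I)\le1,\qquad x(I)=1\ \ (|I|\ge2),\qquad x(I)=x(J)\le1,$$
with every variable occurring in at least one of them. The third form stands for one equation and the inequality $x(J)\le1$. In a unit system $R$, both $x_i$ and $1-x_i$ belong to $\mathcal M(R)$.

**Lemma 2.2.** *Given a unit system $R$ with $N$ non-zero coefficients, one can construct in polynomial time a graph of maximum degree three with $O(N)$ vertices, and an injective affine map that takes every closure of $R$ onto the same closure of the system $x\ge0$, $Ax=\mathbf 1$ of this graph.*

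**Proof.** Adding slack variables turns all constraints into equations of the form $x(I)=1$. While there is an equation $x_1+x_2+x(I)=1$ with $|I|\ge2$, replace it by
$$x_1+x_2+u=1,\qquad u+u'=1,\qquad u'+x(I)=1,$$
with new variables $u,u'\ge0$. Every equation now has two or three variables.

For each equation, create a clique with a new vertex for each variable occurring in it. For a variable $x_i$ with $k$ occurrences, create a path on $2k$ vertices, and match its even-numbered vertices to these occurrences. The maximum degree is at most three. The maximal cliques are the cliques of the equations and the remaining edges.

The edge equations make the path alternate between $x_i$ and $1-x_i$, and they give each occurrence the value $x_i$. In every step, the new variables are equal to members of $\mathcal M$ of the preceding system, and the old constraints are recovered as integer combinations. Hence (F3) applies. □

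It therefore suffices to construct a unit system with the prescribed closures.

## 3. A reduction through Max-Cut

We first express membership in $Q$ as a bound on the cuts of a weighted graph. By a *form* we mean a non-zero function $c_0+\sum_ic_iy_i$ with non-negative integer coefficients.

**Lemma 3.1.** *From a description of $Q$ of size $N$ one can construct a loopless multigraph $(V,E)$ with $O(N)$ edges and no isolated vertices, and forms $w_e$ $(e\in E)$ and $t$, such that for all $y\in[0,1]^d$ we have $t\ge\frac34w(E)$, and $y\in Q$ if and only if*
$$w(\delta(U))\le t\qquad\text{for all }U\subseteq V.\tag{2}$$
*The difference $w(E)-t$ is also a form. All these forms can be computed from $1,y_1,\dots,y_d$ by $O(N)$ additions.*

**Proof.** Put $y_0=1$, and let $M$ be the least power of two with $M\ge(d+1)2^L$. Take a vertex for each input and gate, and a root $v_0$. For a gate $c=\mathrm{NAND}(a,b)$, add edges $v_0a,v_0b,ab$ of weight $M$ and edges $v_0c,ac,bc$ of weight $2M$. For each output $\xi_{ij}$, join its vertex to $v_0$ by an edge of weight $2^jy_i$. Discard loops and isolated vertices. If there are $g$ gates, let
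$$t=6Mg+2^L\sum_{i=0}^dy_i.$$

Regard a set $U\not\ni v_0$ as a 0/1-assignment. The edges of a gate contribute $6M$ to $w(\delta(U))$ if the gate is evaluated correctly, and at most $4M$ otherwise. Thus a correct evaluation on input $\omega$ gives
$$w(\delta(U))=t+\sum_{i=0}^da_i(\omega)y_i.$$
Any other assignment gives at most $t-2M+(2^L-1)(d+1)\le t$. This proves the equivalence.

The difference $w(E)-t$ is the sum of $\sum_i\sum_{j<L}2^jy_i$ and of $2M$ or $3M$ for each gate. Finally, add a disjoint edge whose weight is three times the current total, and increase $t$ by the same amount. This preserves (2) and $w(E)-t$, and it ensures $t\ge\frac34w(E)$. Repeated doubling gives the bound on the number of additions. □

Next, we define unit systems $K=K(k,m)$, for $1\le k\le m$, whose closures test (2). The parameters decide which closure is the first to do so.

There are variables $x_e,x'_e$ for $e\in E$ and $z_v,u^1_v,\dots,u^4_v$ for $v\in V$, with constraints
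$$\begin{aligned}x(\delta(v))+u^4_v&=u^1_v+u^3_v\le1,\\ x'(\delta(v))+u^1_v&=z_v+u^2_v\le1,\\ u^2_v+u^3_v&=z_v+u^4_v\le1.\end{aligned}\tag{3}$$

In addition, take a complete digraph whose nodes are sources $a_1,\dots,a_k,b_1,\dots,b_k,o$ and sinks $s_1,\dots,s_k,r_1,\dots,r_m$. Each arc has a flow variable. The supply is $x(E)$ at every $a_i$ and $x'(E)$ at every $b_i$. The supply at $o$ and the demands at the sinks are new variables, which we name after their nodes. At each node we require
$$\text{supply}+\text{inflow}=\text{demand}+\text{outflow}\le1.\tag{4}$$
We call the inequality in (4) the *capacity* of the node. All variables are non-negative.

For $U\subseteq V$, consider the integral function $Y_U=z(U)-(x+x')(E[U])$. Summing the equations (3) over $U$, and the equations (4) over all nodes, gives
$$2Y_U=(x+x')(\delta(U)),\qquad k\,(x+x')(E)+o=\sum_is_i+\sum_jr_j.$$
Consequently,
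$$\sum_is_i+\sum_jr_j-2kY_U\in\mathcal M(K).\tag{5}$$

We now list some points of $K$. For $e\in E$, define five vectors by the table below. The last five columns apply at both ends of $e$, and all other entries are zero.

| | $x_e$ | $x'_e$ | $z$ | $u^1$ | $u^2$ | $u^3$ | $u^4$ |
|---|---|---|---|---|---|---|---|
| $p_e$ | 1 | 0 | 1/2 | 1 | 1/2 | 0 | 0 |
| $p'_e$ | 0 | 1 | 1/2 | 0 | 1/2 | 0 | 0 |
| $c_e$ | 0 | 0 | 0 | 0 | 0 | 1 | 1 |
| $g_e$ | 1 | 1 | 1 | 0 | 0 | 1 | 0 |
| $c'_e$ | 0 | 0 | 0 | 1 | 1 | 0 | 1 |

Each of them satisfies (3), and $p_e+p'_e+c_e=g_e+c'_e$.

For a directed path from a source $v$ to a sink $v'$, let $[v\cdots v']$ be the 0/1-vector with ones on its arcs, on the demand variable of $v'$, and, if $v=o$, on the variable $o$. With the indices of $r$ taken modulo $m$, put
$$\alpha=\sum_{i=1}^k[a_is_i],\qquad\alpha'=\sum_{i=1}^k[b_is_i],\qquad\beta_j=\alpha+\sum_{i=1}^k[b_ir_{i+j}],\qquad\beta=\frac1m\sum_{j=1}^m\beta_j.$$
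Let $\Gamma$ consist of the incidence vectors of all directed cycles and of all vectors $[o\cdots s_i]$, and let $\gamma$ be the sum of its members. Then $K$ contains $\Gamma$ and the points
$$0,\quad p_e+\alpha,\quad p'_e+\alpha',\quad c_e,\quad c'_e,\quad g_e+\beta_j.$$

For weights $w\ge0$ with total $W=w(E)$, and for $0\le t\le W$, define
$$\kappa(w,t)=\sum_ew_e(g_e+c'_e)+(W-t)(\alpha+\alpha')+t\beta+W\gamma.\tag{6}$$

**Lemma 3.2.** *Suppose that $\frac34W\le t\le W$ and $0<W\le1/\big(2k(3+|\Gamma|)\big)$. Let $\kappa=\kappa(w,t)$.*

*(a) If (2) holds, then $\kappa\in K^{\rm sp}$.*

*(b) Let $m=k$. Then $\kappa\in K_{1/q}$ whenever $2\le q\le k$, while $\kappa\in K_{1/(2k)}$ implies (2).*

*(c) Let $(k,m)=(2,3)$. Then $\kappa\in K'$, while $\kappa\in K^{\rm sp}$ implies (2).*

**Proof.** For every $w'$ with $0\le w'\le w$ and $w'(E)=t$, we have
$$\kappa=\sum_e(w_e-w'_e)\big\{(p_e+\alpha)+(p'_e+\alpha')+c_e\big\}+\sum_ew'_e\big\{(g_e+\beta)+c'_e\big\}+W\gamma.\tag{7}$$
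This is a non-negative combination of the points listed above, with total weight at most $1/(2k)$. Since $0\in K$, it follows that $2k\kappa\in K$. Note also that $Y_U=w(\delta(U))$ and $r_j=kt/m$ at $\kappa$.

(a) Given an integer vector $\pi$, let $U$ be the set of vertices $v$ at which the coefficients of $z_v$ and $u^2_v$ have odd sum. For $e\notin\delta(U)$, the vector $\pi$ takes integer values at $p_e+\alpha$ and $p'_e+\alpha'$. By (2), we can choose $w'$ equal to $w$ on $\delta(U)$. Then (7), padded with the origin, is a convex combination of points of $K$ at which $\pi$ is an integer.

(b) Add to (5) the functions $1-s_i$ for all $i$, the functions $1-r_j$ for $j\ge2$, and $(2k-1)r_1$. This shows that $2k(r_1-Y_U)+2k-1\in\mathcal M(K)$. Hence $Y_U\le r_1$ holds on $K_{1/(2k)}$. At $\kappa$, these inequalities are (2).

Now let $q\le k$, let $f$ be integral, and fix a representation of $qf+q-1$ as a member of $\mathcal M(K)$. Every capacity has slack at least $1-1/(2k)$ at $\kappa$. If the representation uses the capacities of all of $s_1,\dots,s_k$, then $qf(\kappa)+q-1\ge k-\frac12$, and so $f(\kappa)>0$.

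Otherwise, the capacity of some $s_j$ is unused. Then $f\ge0$ at every integer point of the system $K^-$ obtained by deleting this capacity. Adding $\sum_i[ob_is_j]$ to the first pair of braces in (7) gives
$$\Big(g_e+\alpha+\sum_i[b_is_j]\Big)+c'_e+\sum_i[ob_is_i],$$
which is a sum of integer points of $K^-$. Each added path is needed with total weight $W-t$, so it can be taken from the term $W\gamma$. The total weight of the combination does not increase. Thus $\kappa$ lies in the integer hull of $K^-$, and $f(\kappa)\ge0$.

(c) By (5), the inequality $r_1+r_2+r_3\ge4Y_U-2$ holds on $K$. Therefore $r_1+r_2+r_3\ge2Y_U$ holds both when $Y_U\le0$ and when $Y_U\ge1$. It is thus valid for $K^{\rm sp}$, and at $\kappa$ it gives (2).

To prove $\kappa\in K'$, let $\pi$ be an integer vector and let $\mu=\max_K\pi\ge0$. We must show that $\pi\kappa\le\lfloor\mu\rfloor$. If $\mu\ge1$, then $\pi\kappa\le\mu/2\le\lfloor\mu\rfloor$.

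So assume $\mu<1$. Then $\pi$ is at most 0 at integer points of $K$, and at most $1/2$ at half-integer points. Let $A_e$ and $B_e$ be its values on the two pairs of braces in (7). Then $A_e$ is an integer, $A_e\le1$ and $B_e\le0$. Taking $w'=\theta w$ with $\theta=t/W\ge3/4$, we obtain
$$\pi\kappa=\sum_ew_e\big((1-\theta)A_e+\theta B_e\big)+W\pi\gamma.$$

*Case 1. $\pi$ does not vanish on $\Gamma$.* Then $\pi\gamma\le-1$, and so $\pi\kappa\le0$.

*Case 2. The numbers $\pi\beta_1,\pi\beta_2,\pi\beta_3$ are not all equal.* The three integers $\pi(g_e+\beta_j)$ are then non-positive and not all zero, so $B_e\le-1/3$. As $1-\theta\le\theta/3$, we get $\pi\kappa\le0$.

*Case 3. Neither of the above holds.* Since $\pi$ vanishes on all directed cycles, its coefficient on an arc $uv$ equals $\rho_v-\rho_u$ for some integer potential $\rho$. For a sink $v$, let $\bar\rho_v$ be $\rho_v$ plus the coefficient of its demand variable. From $\pi[os_1]=\pi[os_2]$ we get $\bar\rho_{s_1}=\bar\rho_{s_2}$. From $\pi\beta_1=\pi\beta_2=\pi\beta_3$ we get $\bar\rho_{r_1}=\bar\rho_{r_2}=\bar\rho_{r_3}$. Hence
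$$A_e-B_e=\pi(\alpha+\alpha'-\beta_1)=2(\bar\rho_{s_1}-\bar\rho_{r_1})$$
is even. So either $A_e\le0$, or $A_e=1$ and $B_e\le-1$. Once more, $\pi\kappa\le0$. □

## 4. Equations from 3-Coloring

Lemma 3.2 exhibits $Q$ as a section of a closure. We cannot simply add the equations of this section to the system, because they would give rise to further cuts. Instead, we construct a gadget whose {0, 1/2}-cuts impose an equation without removing any of the points we need.

**Lemma 4.1.** *There is a finite graph $H$ with the following properties.*

*(i) A real function on the vertices that sums to zero on every triangle is identically zero.*

*(ii) Any seven or fewer vertices lie in a set $S$ such that $H[S]$ is 3-colorable and each vertex outside $S$ has at most one neighbor in $S$.*

**Proof.** Choose $g_1,\dots,g_{3D}\in\mathbb F_3^D$ independently and uniformly. The expected number of linear functionals that are non-zero on all of them is at most $3^D(2/3)^{3D}=(8/9)^D$. The expected number of non-trivial linear relations with at most 16 terms is at most $(6D+1)^{16}3^{-D}$. For large $D$, we can therefore fix the $g_i$ so that every functional vanishes on one of them, and any 16 of them are linearly independent. Let $H$ have vertex set $\mathbb F_3^D$, with $v$ adjacent to all $v\pm g_i$.

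(i) For each $i$, the cosets of $\langle g_i\rangle$ partition the vertices into triangles. Every character of $\mathbb F_3^D$ is constant on these cosets for some $i$. Thus all Fourier coefficients of the function vanish.

(ii) Start with the linear span $S$ of the given vertices. Suppose some $v\notin S$ has two neighbors $v\pm g_i$ and $v\pm g_j$ in $S$. Then $i\ne j$ and $g_i,g_j\notin S$. Replacing $S$ by $S+\langle v\rangle$ raises the dimension by one and brings in both $g_i$ and $g_j$. Eight such steps would put 16 independent vectors into a space of dimension at most 15. So the process stops with $\dim S\le14$.

The $g_i$ that lie in $S$ are then linearly independent. A functional equal to 1 on all of them is a proper 3-coloring of $H[S]$. □

Fix an edge $v'v''$ of $H$, and form $H^+$ by adding a vertex $v^*$ adjacent to $v'$ and $v''$. Let $T$ be the unit system with non-negative variables $\xi_0$ and $\xi_{vi}$, and constraints
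$$\begin{aligned}\xi_0+\xi_{v1}+\xi_{v2}+\xi_{v3}&=1&&(v\in V(H^+)),\\ \xi_0+\xi_{ui}+\xi_{vi}&\le1&&(uv\in E(H^+),\ i=1,2,3).\end{aligned}$$
Its *terminals* are the three variables of $v^*$. They take values in $\Delta=\{a\in\mathbb R^3_+:a_1+a_2+a_3\le1\}$. Let $\xi(\tau)$ be the point with $\xi_0=1-3\tau$ and all other coordinates equal to $\tau$.

A *lifting* is an affine map that extends values of the terminals to a solution of the system. All random objects below take finitely many values.

**Lemma 4.2.** *Every point of $T_{1/2}$ has the form $\xi(\tau)$. Moreover, for every integer vector $\pi$ there is a random lifting $\sigma:\Delta\to T$ such that $\pi\circ\sigma$ is always integral and $\mathbb E\,\sigma(\tau,\tau,\tau)=\xi(\tau)$ for $0\le\tau\le1/3$.*

**Proof.** For a triangle $uvw$ and a color $i$, the three edge inequalities and $-\xi_0\le0$ yield the {0, 1/2}-cut
$$\xi_0+\xi_{ui}+\xi_{vi}+\xi_{wi}\le1.$$
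The left-hand sides for the three colors add up to 3, so all these cuts are tight. By Lemma 4.1(i), $\xi_{vi}=(1-\xi_0)/3$ on $H$. The triangle $v^*v'v''$ gives the same at $v^*$.

For the second claim, call a solution with $\xi_0=0$ a *fractional coloring*. Let $e_1,e_2,e_3$ be the unit vectors of $\mathbb R^3$. We construct random fractional colorings $\xi^1,\xi^2,\xi^3$ such that $\xi^i$ equals $e_i$ at $v^*$, the value $\pi\xi^i$ is an integer, and $\mathbb E(\xi^1+\xi^2+\xi^3)$ equals $\mathbf 1$ at every vertex. Then
$$\sigma(a)=(1-a_1-a_2-a_3)\,\xi(0)+\sum_ia_i\xi^i$$
is the required lifting. Call a vertex of $H-\{v',v''\}$ *active* if its three coefficients in $\pi$ are not all equal.

*Case 1. There are at least six active vertices.* Let $\bar\xi^i$ equal $e_i$ at $v^*$, $(\mathbf 1-e_i)/2$ at $v'$ and $v''$, and $\mathbf 1/3$ elsewhere. These three vectors have the required sum.

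At each of six active vertices, choose colors $j,l$ such that $j$ has the larger coefficient, and let $\zeta$ equal $(e_j-e_l)/6$ there. Let $\zeta$ be zero elsewhere. Then $\pi\zeta\ge1$. For $|\theta|\le1$, the vector $\bar\xi^i+\theta\zeta$ is a fractional coloring, since its entries on $H$ lie in $[0,1/2]$ and it is unchanged at $v^*,v',v''$. Its $\pi$-value is an integer for some $\theta\in[-1,0]$ and for some $\theta\in[0,1]$. Choose between these two values so that $\mathbb E\theta=0$.

*Case 2. There are at most five active vertices.* Apply Lemma 4.1(ii) to them together with $v'$ and $v''$. Properly 3-color $H[S]$, and extend the coloring to $v^*$, which has degree two. Let $\xi^i$ be the cyclic shift of this coloring that gives $v^*$ color $i$, extended as follows. A vertex outside $S\cup\{v^*\}$ receives $(\mathbf 1-e_j)/2$ if it has a neighbor of color $j$ in $S$, and $\mathbf 1/3$ otherwise.

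These are fractional colorings, and they sum to $\mathbf 1$ at each vertex. Every vertex with fractional entries is inactive, so it contributes an integer to $\pi\xi^i$. □

A *link* between two variables $a$ and $b$ consists of four new variables $c_1,\dots,c_4$ and three copies of $T$, with terminals
$$(a,c_1,c_2),\qquad(c_1,c_2,c_3),\qquad(b,c_3,c_4).$$
Let $\psi(\tau)$ list the values of all new variables when each copy equals $\xi(\tau)$. The map $\psi$ is affine.

**Lemma 4.3.** *Let $\tilde R$ arise from a unit system $R$ by adding a link between distinct variables $x_i$ and $x_j$. Then*
$$\operatorname{cl}(\tilde R)\subseteq\{(x,\psi(x_i)):x\in\operatorname{cl}(R),\ x_i=x_j\},$$
*and every point on the right with $x_i\le1/5$ belongs to $\operatorname{cl}(\tilde R)$.*

**Proof.** Cuts for a subsystem are cuts for $\tilde R$, and $\operatorname{cl}(\tilde R)\subseteq\tilde R_{1/2}$. So the inclusion follows from Lemma 4.2.

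Conversely, let $\hat x\in\operatorname{cl}(R)$ with $\hat x_i=\hat x_j=\tau\le1/5$, and let $\pi$ be an integer vector on the variables of $\tilde R$. Choose one of the four assignments
$$c_1=1-x_i,\qquad c_2=1-x_i,\qquad c_3=1-x_j,\qquad c_4=1-x_j,$$
each with probability $\tau/(1-\tau)\le1/4$, and none of them with the remaining probability. Set the unassigned variables among $c_1,\dots,c_4$ to zero. For all $(x_i,x_j)\in[0,1]^2$, the three terminal triples then lie in $\Delta$. Extend them by independent random liftings from Lemma 4.2.

This gives a random affine map $\sigma:R\to\tilde R$ that preserves $x$ and makes $\pi\circ\sigma$ integral. Its new coordinates depend only on $(x_i,x_j)$, and they satisfy the link constraints on the whole unit square. Each of $c_1,\dots,c_4$ has mean $\tau$ at $\hat x$. By independence,
$$\mathbb E\,\sigma(\hat x)=(\hat x,\psi(\tau)).\tag{8}$$

For the split closure, $\hat x$ is a convex combination of points of $R$ at which $\pi\circ\sigma$ is an integer. Hence $\sigma(\hat x)\in\operatorname{conv}\{p\in\tilde R:\pi p\in\mathbb Z\}$, and (8) finishes the argument.

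For the mod-$q$ closure, let $f$ be integral with $qf+q-1=m_1+m_2$, where $m_1\in\mathcal M(R)$ and $m_2$ is a non-negative integer combination of slacks of the link. Let $\pi$ be the linear part of $f$. Then $f\circ\sigma$ is integral, and so is
$$m_2\circ\sigma=q(f\circ\sigma)+q-1-m_1.$$
This function depends only on $(x_i,x_j)$ and is non-negative on the unit square. It is therefore a non-negative integer combination of $1$, $x_i$, $1-x_i$, $x_j$ and $1-x_j$, and so it lies in $\mathcal M(R)$. By (1), $f(\sigma(\hat x))\ge0$. Taking expectations completes the proof. □

## 5. The main theorem and its consequences

**Proof of Theorem 2.1.** Denote the closures in the theorem by $\operatorname{cl}_1,\dots,\operatorname{cl}_{h+2}$. Apply Lemma 3.1 to each $Q_j$, obtaining a multigraph and forms $w^j,t^j$. On this multigraph, build
$$K_j=\begin{cases}K(q_j/2,\,q_j/2)&\text{if }j\le h,\\ K(q_h,q_h)&\text{if }j=h+1,\\ K(2,3)&\text{if }j=h+2.\end{cases}$$

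For an integer $\nu$ to be chosen, put $\varepsilon=2^{-\nu}/5$ and
$$\kappa_j(y)=\kappa\big(3q_h\varepsilon\,w^j(y),\ 3q_h\varepsilon\,t^j(y)\big).$$
The factor $3q_h$ clears the denominator of $\beta$ in (6). So each coordinate of $\kappa_j$ is $\varepsilon$ times a form. All these forms are produced from $1,y_1,\dots,y_d$ by one sequence of $O(N)$ additions, and hence are at most $2^{O(N)}$ on the cube. Choose $\nu=O(N)$ so that, on the whole cube, Lemma 3.2 applies and every form in the sequence is at most $2^\nu$.

Since $q_i\le q_j/2$ for $i<j\le h$, Lemmas 3.1 and 3.2 show that, for $y\in[0,1]^d$,
$$\kappa_j(y)\in\operatorname{cl}_i(K_j)\quad\Longleftrightarrow\quad i<j\ \text{ or }\ y\in Q_j.\tag{9}$$

An *adder* is the unit system $a+b=c\le1$ on three new variables. Let $R$ be the product of all $K_j$, one simplex $v_1+\dots+v_5=1$, and the adders introduced below. We also specify pairs of variables to be linked.

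1. Pair $v_1$ with each of $v_2,\dots,v_5$. If paired variables are equal, then $v_1=1/5$.
2. Take $\nu$ adders. In each, pair $a$ with $b$, and pair $c$ with the variable $a$ of the preceding adder, or with $v_1$ for the first one. The last variable $a$ then equals $\varepsilon$.
3. For $i=1,\dots,d$, take an adder and pair its variable $c$ with the variable holding $\varepsilon$. Its variable $a$ equals $\varepsilon y_i$ for a unique $y_i\in[0,1]$.
4. For each addition in the sequence, take an adder. Pair its variables $a$ and $b$ with the variables holding $\varepsilon$ times the two summands.
5. Pair each variable of $K_j$ with the variable holding the corresponding coordinate of $\kappa_j(y)$.

The points of $R$ at which all paired variables agree are exactly the points $\varphi_0(y)$, $y\in[0,1]^d$, for an injective affine map $\varphi_0$. All their coordinates are at most $1/5$.

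The simplex and the adders are integral polytopes, so they equal their closures. By (F1) and (9), $\varphi_0(y)\in\operatorname{cl}_i(R)$ if and only if $y\in Q_1\cap\dots\cap Q_i=Q_i$.

Now add a link for each pair. By repeated use of Lemma 4.3, the $i$th closure of the resulting unit system is the image of $Q_i$ under an injective affine map that does not depend on $i$. The graph $H$ is fixed, so this system has $O(N)$ non-zero coefficients. Lemma 2.2 and (F2) finish the proof. □

The first consequence shows that the class of polytopes covered by the theorem cannot be enlarged. Consider a family of rational polytopes $Q_I\subseteq[0,1]^{d(I)}$ indexed by strings $I$, where $d(I)$ is polynomially bounded and computable in polynomial time.

**Corollary 5.1.** *The following are equivalent.*

*(a) Each $Q_I$ is defined by inequalities whose individual encoding lengths are polynomial in $|I|$, and deciding whether a given inequality is valid for $Q_I$ is in NP.*

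*(b) From $I$ one can compute in polynomial time the clique system $P$ of a graph of maximum degree three, and a rational affine isomorphism from $Q_I$ onto the face $\{x\in P_{1/2}:Ax=\mathbf 1\}$.*

*(c) From $I$ one can compute in polynomial time some integer system $R$, and a rational affine map that takes $R_{1/2}$ onto $Q_I$.*

**Proof.** Assume (a). A circuit of polynomial size can read an inequality of the bounded length together with a certificate, output the inequality if the certificate is correct, and output $0\le0$ otherwise. Theorem 2.1 then gives (b). Clearly (b) implies (c).

Assume (c), and let $R$ have $n$ variables. The closure $R_{1/2}$ is defined by inequalities of polynomial length, each certified by its multipliers. By the theorems of Farkas and Carathéodory, every valid inequality follows from at most $n+1$ of them. This gives the certificates in (a). The length bound passes to affine images because facet complexity and vertex complexity are polynomially related [21, Theorem 10.2]. □

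For example, matching polytopes and subtour polytopes satisfy (a). Traveling salesman polytopes satisfy it if and only if NP = coNP (cf. [14]).

**Corollary 5.2.** *Consider the systems $F=\{x\ge0:Ax=\mathbf 1\}$, where $A$ is the clique matrix of an $n$-vertex graph of maximum degree three.*

*(a) For any two of the closures in Theorem 2.1, deciding whether they coincide is $\Pi_2^p$-hard, even when both are polygons. Deciding whether $F_{1/2}=F'$ is $\Pi_2^p$-complete.*

*(b) For infinitely many $n$, there is such a system for which $F_{1/2}=F'=F^{\rm sp}$ is a polygon with at least $2^{n^{1-o(1)}}$ edges.*

*(c) Computing the minimum of one variable over $F_{1/2}$ is $\mathrm{FP}^{\mathrm{NP}}$-hard under metric reductions, even when $F_{1/2}$ is a line segment.*

**Proof.** For a $k$-bit integer $u$, put $\theta_u=(2u+1)/2^{k+1}$ and consider the inequality
$$y_2\ge2\theta_uy_1-\theta_u^2.\tag{10}$$
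Let $Q\subseteq[0,1]^2$ be defined by all these inequalities. The point $(\theta_u,\theta_u^2)$ lies in $Q$ and makes only the inequality for $u$ tight. So each of them defines an edge. With fast multiplication [20], $Q$ has a description of size $k^{1+o(1)}$. This proves (b).

For (a), take a sentence $\forall u\,\exists v\,\Phi(u,v)$. Let $\hat Q\supseteq Q$ be described by the circuit that outputs (10) when $\Phi(u,v)$ holds, and $0\le0$ otherwise. The sentence is true if and only if $\hat Q=Q$. Apply Theorem 2.1 to a chain that switches from $\hat Q$ to $Q$ between the two closures in question.

For the upper bound in (a), note that $F'$ is defined by cuts of polynomial length, which can be recognized by linear programming. The equality $F_{1/2}=F'$ says that each of these has a certificate of validity for $F_{1/2}$.

For (c), let $Q\subseteq[0,1]$ be defined by $2^ky\ge u$ for all satisfying assignments $u$ of a formula in $k$ variables. The minimum of the variable holding $\varepsilon y$ determines the largest satisfying assignment. Computing this assignment is $\mathrm{FP}^{\mathrm{NP}}$-complete [15]. □

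Part (a) strengthens the NP-hardness result of [3] and settles the complexity of that problem.

## 6. Concluding remarks

The restrictions on the graph in Theorem 2.1 cannot be tightened to maximum degree two or to triangle-free graphs, even if polynomial size is allowed. For a triangle-free graph, $P_{1/2}$ is the odd-cycle relaxation [13], which has an extended formulation of polynomial size [22]. The same is true for graphs of maximum degree two, whose components are triangles or triangle-free. Faces inherit such formulations, whereas perfect matching polytopes have none [19]. Passing to a face is necessary as well, since the closures of a clique system contain the origin and all unit vectors, and so have the dimension of the whole system.

The independence observed in [17] also holds among the closures themselves. Fix a set $J\subseteq\{1,\dots,h+2\}$. Given a formula, let $\theta_j=1$ if $j\in J$ and the formula is unsatisfiable, and let $\theta_j=0$ otherwise. The segments
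$$Q_j=\Big[0,\ \frac{h+2-j+\theta_j}{h+2}\Big]$$
are nested and have small descriptions. In the resulting set-partitioning systems, membership is coNP-hard for the closures in $J$, while the construction outputs all other closures explicitly.

Our construction has two limitations. The map $\varphi$ has exponentially small coefficients, so the theorem does not replace the *strong* hardness of membership proved in [17]. Also, the links rely on {0, 1/2}-cuts, and the systems $K(k,k)$ distinguish moduli by their size. We do not know whether the closures for incomparable moduli, such as 2 and 3, can be prescribed independently for clique systems.
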